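# QuantPlan: Which Axis-Parallel Histograms Can Be Distribution-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the layouts that a histogram made of axis-parallel boxes can have when the joint law of its bin probabilities must be the same for every density of the i.i.d. training data. This property lets QuantTree set change-detection thresholds without knowing the data distribution, and known constructions with box-shaped bins obtain it by recursive splitting. We show that it depends on a count and does not require recursion. The facets of a partition of $\mathbb R^d$ into $K$ boxes lie on at most $K-1$ hyperplanes. We prove that *i*) when there are exactly $K-1$, they can be slid onto training points so that the bin probabilities have exactly the Dirichlet law of QuantTree, and *ii*) no distribution-free rule, even a randomized or data-adaptive one, returns a partition with fewer hyperplanes with positive probability. The feasible layouts include the five-bin pinwheel, which no sequential construction of statistically equivalent blocks can produce. In the plane, sequential constructions reach only an exponentially small fraction of the feasible layouts.

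## 1. Introduction

A change detector based on a histogram partitions the input space using a training set, and then compares the bin counts of new data with their expected values. Its false positive rate depends on the true probabilities of the bins, which are unknown. QuantTree (Boracchi et al., 2018) removes this difficulty by cutting off one box at a time at an order statistic of a coordinate. The law of the bin probabilities is then the same for every density $\phi_0$, and Frittoli et al. (2022) identify it as a Dirichlet law. The price is a restriction on the geometry, since the first cut must cross the whole space and each later cut must cross all that remains. We ask how much of this restriction is necessary.

QuantTree belongs to the family of statistically equivalent blocks (Wald, 1943; Tukey, 1947). Fraser (1953) and Kemperman (1956) allow any block to be split next, using a function that may depend on the earlier cuts. Kernel QuantTree (Stucchi et al., 2023) uses curved cuts, and Beta-trees (Walther & Zhao, 2023; Ho & Walther, 2026) use $k$-d trees. All these schemes split one block at a time. Exact laws are also known for some regions defined by optimization, namely a Beta law for a single region (Gärtner & Welzl, 2001; Campi & Garatti, 2008) and a uniform Dirichlet law for Laguerre cells derived from optimal matchings (Xu, 2026). In the converse direction, Robbins (1944) characterizes univariate distribution-free tolerance limits, and Fraser & Guttman (1956) give an analytic condition for a single region. To our knowledge, it has not been determined which partitions into boxes can be made distribution-free.

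Partitions of a rectangle into rectangles are studied in discrete geometry as floorplans. Every floorplan can be deformed to have prescribed areas (Wimer et al., 1988; Eppstein et al., 2009). Felsner (2014) extends this to nonuniform densities, and deduces that the segments of any floorplan can be made to pass through any generic set with one point per segment. Such a placement need not be unique, and the number of placements depends on the point set (Ackerman et al., 2006). As Section 5 shows, the choice among them changes the law of the bin probabilities. Floorplans in higher dimension are studied by Bonichon et al. (2025).

Our main contribution is a complete description of the box layouts available to distribution-free histograms, in every dimension. Its positive half is a rule that we call QuantPlan, which requires the training points on the bin boundaries to link the bins into a spanning tree. We prove that exactly one placement has this property, and that it yields the Dirichlet law. Thresholds computed for QuantTree therefore apply unchanged. The negative half shows that the layouts not covered by QuantPlan are unavailable to every rule.

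Section 3 describes QuantPlan and states the results. These include its uniqueness and its strict separation from sequential schemes. Section 4 contains the proofs, including those of the geometric facts we need. Section 5 works out the pinwheel exactly.

## 2. Problem Formulation

The training set $TR=\{\mathbf x_1,\dots,\mathbf x_N\}$ consists of i.i.d. points with an unknown density $\phi_0$ on $\mathbb R^d$. Almost surely it is *generic*, meaning that no two points agree in any coordinate.

**Box partitions:** a *box* is a set $\prod_{i=1}^d(a_i,b_i]\cap\mathbb R^d$ with $-\infty\le a_i<b_i\le\infty$. A *box partition* $\mathcal P=(S_1,\dots,S_K)$ divides $\mathbb R^d$ into $K\ge2$ boxes, called bins. We write $(a_{k,i},b_{k,i}]$ for the $i$-th side of $S_k$.

A *wall* of direction $i$ is a pair $(i,c)$ such that $c$ is a finite endpoint of the $i$-th side of some bin. We identify it with the hyperplane $x_i=c$. We call $\mathcal P$ **tight** if it has exactly $K-1$ walls. The same terms apply to a partition of a box, counting only the walls that meet its interior.

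**Layouts:** a *position* $\theta$ assigns a real number to each wall of $\mathcal P$, and we set $\theta(\pm\infty)=\pm\infty$. It is *admissible* if $\theta(a_{k,i})<\theta(b_{k,i})$ for all $k,i$. In that case the boxes

$$S_k(\theta)=\prod_{i=1}^d\big(\theta(a_{k,i}),\theta(b_{k,i})\big]\cap\mathbb R^d$$

again form a partition $\mathcal P(\theta)$, as we verify in Section 4. The family of these partitions is the *layout* of $\mathcal P$.

**Distribution-free rules:** a *rule* is a measurable map from $TR$ and an independent random seed to box partitions with $K$ bins. It may choose the layout after seeing the data. It is *distribution-free* if the law of

$$\mathbf p=\big(P_{\phi_0}(S_1),\dots,P_{\phi_0}(S_K)\big)$$

is the same for all densities $\phi_0$. Given $\mathbf p$, the bin counts of a stationary batch of $\nu$ points are multinomial, so their probabilities are multiples of the mixed moments of $\mathbf p$. Hence a rule is distribution-free exactly when, for every $\nu$, all statistics of the counts have null laws independent of $\phi_0$. This is the property in Theorem 1 of Boracchi et al. (2018).

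**Goal:** we want to *i*) find all the layouts that a distribution-free rule can use, and *ii*) fit each of them so that $\mathbf p$ has the same law as in QuantTree.

## 3. The QuantPlan Algorithm

QuantPlan takes a tight partition $\mathcal P$, chosen independently of $TR$, and positive integers $L=(L_1,\dots,L_K)$ with sum $N+1$. We call an admissible position $\theta$ **$L$-balanced** if:

1. the interior of $S_k(\theta)$ contains exactly $L_k-1$ training points, for every $k$;
2. each of the other $K-1$ training points lies in the closures of exactly two bins, and these $K-1$ pairs of bins are the edges of a spanning tree on $\{1,\dots,K\}$.

The points in the second condition are the *boundary points*. Each lies on a wall, and a wall contains at most one point of a generic set. Boundary points and walls are therefore in bijection, and the following search is finite.

**Algorithm 1** QuantPlan

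```
Input:  generic training set TR, tight partition P, integers L.
Output: a partition in the layout of P.
1: for each assignment of distinct training points to the walls do
2:     Let θ move every wall onto its assigned point.
3:     if θ is admissible and L-balanced then return P(θ).
4: end for
```

Fix the coordinates and tails used by QuantTree. Its $k$-th cut point links bin $k$ to a later bin, so its cut points form a spanning tree. Thus QuantTree is a special case of Algorithm 1, in which $L_k$ is the number of training points assigned to bin $k$, increased by one for the last bin.

### 3.1. Distribution-Free Layouts

**Theorem 1.** *Let $d\ge1$ and $K\ge2$.*

*(i) Let $\mathcal P$ be tight, and let $L_1,\dots,L_K$ be positive integers with sum $N+1$. Every generic training set of size $N$ has exactly one $L$-balanced position. For every density $\phi_0$, the bin probabilities at this position satisfy*

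$$\mathbf p\sim\mathrm{Dirichlet}(L_1,\dots,L_K).$$

*(ii) Every distribution-free rule, for any $N$, returns a tight partition with probability one under every density.*

*(iii) For every positive probability vector $\boldsymbol\pi$, there are a positive density $\phi_0$ and a $\delta>0$ such that every non-tight box partition with $K$ bins has $\max_k|P_{\phi_0}(S_k)-\pi_k|\ge\delta$.*

Parts (i) and (ii) say that the layout of $\mathcal P$ supports a distribution-free rule if and only if $\mathcal P$ is tight. By part (iii), the other layouts can miss the target probabilities by a fixed amount, however large the training set is.

Tight partitions have an explicit description. A *floorplan* is a tight partition of a box whose walls have at most two directions. In the plane, floorplans are the partitions into rectangles in which no four rectangles meet and no two maximal segments are collinear. A *floorplan tree* is obtained from $\mathbb R^d$ by repeatedly replacing a box with a floorplan of that box, never reusing a wall. The following geometric fact is a tool in the proof of Theorem 1.

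**Theorem 2.** *A box partition with $K$ bins has at most $K-1$ walls. It is tight if and only if it is a floorplan tree.*

### 3.2. Comparison with Sequential Schemes

A partition is *guillotine* if it arises by repeatedly cutting a box into two boxes. The pinwheel in Figure 1 is tight and is not guillotine.

```
            l
            |
            |      S2
     S1     +--------+--------  t
            |   S5   |
  b --------+--------+    S3
          S4         |
                     |
                     r
```

*Figure 1: The pinwheel has five bins and four walls, $\mathsf l,\mathsf r,\mathsf b,\mathsf t$.*

One might hope to obtain it from a classical scheme by using curved or disconnected blocks and merging them afterwards. To cover such attempts we use a broad definition. A *sequential scheme* starts from the single block $\mathbb R^d$ and performs a fixed number of steps. Each step splits one block into two measurable sets. We require only that, given the past, the $\phi_0$-probability of each new block has a law without atoms. The constructions of Wald, Tukey, Fraser and Kemperman qualify, since there the fraction of probability cut off has a Beta law.

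**Theorem 3.**

*(i) For a sequential scheme, almost surely, every box partition whose bins are unions of final blocks up to Lebesgue null sets is guillotine.*

*(ii) Let $\mathcal P$, $L$ and $N$ be as in Theorem 1(i). Suppose that a rule returns partitions in the layout of $\mathcal P$ and has $\mathbf p\sim\mathrm{Dirichlet}(L)$ for every density. Then it coincides almost surely with QuantPlan.*

In the plane, tight layouts with $K$ unlabeled bins are counted by the Baxter numbers, and the guillotine ones by the Schröder numbers (Yao et al., 2003). Up to polynomial factors, these grow as $8^K$ and $(3+2\sqrt2)^K$. Sequential schemes thus reach an exponentially small fraction of the feasible planar layouts.

### 3.3. Computational Remarks

The assignment selected by QuantPlan depends only on the coordinatewise ranks of the training points. It can be computed from the root of the floorplan tree downwards. At each node we balance the floorplan using the sums of the $L_k$ over its boxes, and we pass the interior points to the children. The spanning trees of the nodes join into one spanning tree, so the result is $L$-balanced.

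A node with $m$ children has at most $N^{m-1}$ candidate assignments. The construction therefore takes polynomial time when the node sizes are bounded. We do not prove a polynomial bound for unbounded $m$. During monitoring, the bin of a point is determined by at most $K-1$ comparisons, as in QuantTree.

## 4. Theoretical Analysis

We first describe tight partitions (Propositions 1–3). We then fit them to measures and to samples (Propositions 4 and 5), and show that the other partitions are too constrained (Proposition 6).

Let $B_1,\dots,B_n$ be disjoint boxes with union $R$, and let $U_i$ be the set of their endpoints in direction $i$. These sets define a grid, and each $B_k$ is a union of grid cells. For $u_i:U_i\to\mathbb R$, let $\Delta_Bu_i$ be the increment of $u_i$ over the $i$-th side of a box $B$. Telescoping gives

$$\sum_{k=1}^n\prod_{i=1}^d\Delta_{B_k}u_i=\sum_{\text{grid cells }C\subseteq R}\ \prod_{i=1}^d\Delta_Cu_i.\tag{1}$$

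If $R$ is a box, the right side equals $\prod_i\Delta_Ru_i$. Apply this to a box partition with $u_i(c)=\mathbf 1\{x_i\le\theta(c)\}$. For admissible $\theta$ it gives $\sum_k\mathbf 1\{\mathbf x\in S_k(\theta)\}=1$, so $\mathcal P(\theta)$ is a partition.

An endpoint $c\in U_i$ is *outer* if it is infinite, or if the hyperplane $x_i=c$ contains a $(d-1)$-dimensional piece of the boundary of $R$. Otherwise it is *inner*.

**Proposition 1.** *A family of $n\ge1$ disjoint boxes has at most $n-1$ inner endpoints, summed over all directions. If it has exactly $n-1$, its union is a box.*

*Proof.* Let $\ell_{k,i}>0$ be the increment of $\arctan$ over the $i$-th side of $B_k$. Give $\mathbb R^n$ the inner product

$$\langle\xi,\eta\rangle=\sum_k\xi_k\eta_k\prod_i\ell_{k,i}.$$

For $u:U_i\to\mathbb R$, put $\xi^u=(\Delta_{B_k}u/\ell_{k,i})_k$. Let $E_i$ be the space of all these vectors. Let $A_i\subseteq E_i$ be the subspace obtained from functions that vanish at the outer endpoints.

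In a row of grid cells parallel to axis $i$, every maximal run of cells of $R$ starts and ends at outer endpoints. Hence (1) is zero whenever $u_i$ vanishes at the outer endpoints. Taking all the other functions, or all but one of them, equal to $\arctan$, we obtain

$$A_i\perp\mathbf 1,\qquad A_i\perp E_j\quad(j\ne i).\tag{2}$$

Consider the graph on $U_i$ that joins the two endpoints of the $i$-th side of each box. The smallest vertex of a component is a lower endpoint of some box and an upper endpoint of none, so it is outer. The largest vertex is outer for the same reason. Let the graph have $g_i$ components, $m_i$ inner vertices and $o_i$ outer vertices. The kernel of $u\mapsto\xi^u$ consists of the functions that are constant on components. Therefore

$$o_i\ge2g_i,\qquad\dim A_i=m_i,\qquad\dim E_i=m_i+o_i-g_i.$$

By (2), $1+\sum_im_i\le n$.

If equality holds, $\mathbb R^n$ is the orthogonal sum of $\mathbb R\mathbf 1,A_1,\dots,A_d$. Then (2) gives $E_i\subseteq\mathbb R\mathbf 1\oplus A_i$. Thus $o_i-g_i\le1$, which forces $o_i=2$. The only outer endpoints are then the extremes of each $U_i$. Two adjacent grid cells are consequently both inside $R$ or both outside it, so $R$ is the whole grid. □

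The *face* $F_w$ of a wall $w$ is the union of the closed facets of bins that lie in $w$. The inequality in the next proposition also follows from the splitting theorem for product tensors of Lovitz & Petrov (2023). We need the equality case as well.

**Proposition 2.** *A box partition with $K$ bins has at most $K-1$ walls. If it is tight, every face is a closed $(d-1)$-dimensional box.*

*Proof.* The case $d=1$ is immediate. For $d\ge2$, fix a direction $i$ with $\omega_i$ walls. Let $c$ range over their values and $-\infty$. Take the bins whose $i$-th side starts at $c$, and project them along axis $i$. This gives a family $\mathcal B_c$ of $n_c$ disjoint boxes in $\mathbb R^{d-1}$ with union $R_c$, and $\sum_cn_c=K$.

We have $R_{-\infty}=\mathbb R^{d-1}$. On a line parallel to axis $i$, one bin starts at a finite $c$ exactly when another ends there. So for finite $c$, the set $R_c$ is also the union of the projections of the bins ending at $c$. In particular, every wall is both a lower and an upper endpoint.

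Charge each wall $v$ of another direction to the smallest $c$ for which $v$ is an endpoint in $\mathcal B_c$. Then $v$ is inner for $\mathcal B_c$. This is clear for $c=-\infty$. For finite $c$, the bins ending at $c$ start earlier, so none of them has $v$ as an endpoint, and their projections make up $R_c$.

By Proposition 1, the number of walls of other directions is at most

$$\sum_c(n_c-1)=K-1-\omega_i.$$

Equality forces every $R_c$ to be a box. The face of $(i,c)$ is the closure of $R_c$ placed at $x_i=c$. □

**Proposition 3.** *Every tight partition refines a box partition $\mathcal Q$ that has at least two boxes and whose walls have at most two directions.*

*Proof.* We may assume $d\ge3$. For a wall $w=(i,c)$ and $j\ne i$, let $I_j(w)$ be the $j$-th side of $F_w$.

*Step 1: faces end on faces.* Let $e$ be a finite endpoint of $I_j(w)$. We claim that $v=(j,e)$ is a wall and that

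$$c\in\operatorname{int}I_i(v),\qquad I_l(w)\subseteq I_l(v)\quad(l\ne i,j).\tag{3}$$

Choose $\mathbf y\in F_w$ with $y_j=e$ such that no $y_l$, $l\neq i,j$, is the value of a wall. Move $\mathbf y$ slightly along axis $j$, out of $F_w$. The new point lies on no facet, so it is interior to a bin $S$. Moving the other way gives points of $F_w$, which are interior to no bin. Hence $S$ has a facet in $x_j=e$ that contains $\mathbf y$, and $c$ is interior to the $i$-th side of $S$. The permitted values of $y_l$ are dense in $I_l(w)$, so (3) follows. We write $w\to v$ in this situation.

Let $\mathcal C$ be a minimal nonempty set of walls that is closed under $\to$.

*Step 2: $\mathcal C$ has at most two directions.* Suppose that it contains directions 1, 2 and 3. Call $w$ *$l$-full* if its direction is not $l$ and $I_l(w)=\mathbb R$. By (3), the $l$-full walls of $\mathcal C$ form a closed set. For $l\in\{1,2,3\}$ this set is a proper subset of $\mathcal C$, so it is empty.

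Restrict $\to$ to the walls of $\mathcal C$ of directions 1 and 2. Let $\mathcal D$ be a strongly connected component of this graph with no outgoing arc. No wall of $\mathcal D$ is 1-full or 2-full, so each has a successor in $\mathcal D$ of the other direction. By (3) and strong connectivity, all the walls of $\mathcal D$ have the same side $I_3$. This side has a finite endpoint. Hence there is a wall $t\in\mathcal C$ of direction 3 with $w\to t$ for every $w\in\mathcal D$.

Take $(2,c)\in\mathcal D$ with $c$ as large as possible, and let $w\in\mathcal D$ be a successor of it. Then $c\in\operatorname{int}I_2(w)$. A finite upper endpoint of $I_2(w)$ would give a higher wall in $\mathcal D$, so $I_2(w)$ is unbounded above. By (3), so is $I_2(t)$. The same argument with the smallest $c$ shows that $I_2(t)$ is unbounded below. Thus $t$ is 2-full, a contradiction.

*Step 3: the faces of $\mathcal C$ cut out boxes.* Let $\Omega$ be the complement of $\bigcup_{w\in\mathcal C}F_w$. Enlarge the interior of any bin to a maximal open box $B\subseteq\Omega$. Let $G$ be a relatively open facet of $B$, lying in $x_i=c$.

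By maximality, some $F_w$ with $w\in\mathcal C$ meets $G$. If $w$ does not have direction $i$, then $c$ is an endpoint of $I_i(w)$, because $F_w$ misses $B$. In that case $w\to(i,c)$, and by (3) the face of $(i,c)$ contains $F_w\cap G$. So in either case $v=(i,c)$ belongs to $\mathcal C$ and $F_v$ meets $G$.

If $G\not\subseteq F_v$, then $G$ contains a point of the relative boundary of $F_v$. By (3), the face of a successor of $v$ passes through this point and extends to both sides of $x_i=c$. That face meets $B$, which is impossible. Hence $G\subseteq F_v$.

It follows that $B$ is a connected component of $\Omega$. The boxes obtained from different bins are therefore equal or disjoint, and their half-open versions form a partition $\mathcal Q$ refined by the given one. The walls of $\mathcal Q$ belong to $\mathcal C$, and $\mathcal Q$ has at least two boxes because $\Omega\ne\mathbb R^d$. □

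*Proof of Theorem 2.* Proposition 2 gives the bound. Replacing a box by a floorplan with $m$ boxes and new walls adds $m-1$ bins and $m-1$ walls, so floorplan trees are tight.

Conversely, let $\mathcal P$ be tight. Let the boxes of $\mathcal Q$ in Proposition 3 contain $K_1,\dots,K_m$ bins. Every wall of $\mathcal P$ is a wall of $\mathcal Q$ or of the partition induced on one of its boxes. By Proposition 1,

$$K-1\le(m-1)+\sum_{r=1}^m(K_r-1)=K-1.$$

Thus $\mathcal Q$ and all the induced partitions are tight, and their sets of walls are disjoint. Increasing maps of the coordinates identify the interior of any box with $\mathbb R^d$, so induction on $K$ completes the proof. □

For planar floorplans, the bijection in the next proposition goes back to Wimer et al. (1988), Eppstein et al. (2009) and Felsner (2014). The idea of proving injectivity by finding a strictly nested rectangle comes from that literature.

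**Proposition 4.** *Let $\rho$ be a finite measure with a positive density, and let $\Sigma$ be the set of positive vectors in $\mathbb R^K$ with sum $\rho(\mathbb R^d)$. For any box partition $\mathcal P$, the map $M(\theta)=(\rho(S_k(\theta)))_k$ on admissible positions has image closed in $\Sigma$. If $\mathcal P$ is tight, $M$ is a homeomorphism onto $\Sigma$.*

*Proof. Closed image.* Let $M(\theta_n)\to\mathbf q\in\Sigma$. Along a subsequence, $\theta_n$ converges to some $\theta$ with entries in $[-\infty,\infty]$. Since every $q_k$ is positive, all the inequalities $\theta(a_{k,i})<\theta(b_{k,i})$ remain strict. Every wall is both a lower and an upper endpoint, so $\theta$ is finite. By continuity, $M(\theta)=\mathbf q$.

*Injectivity for a floorplan.* Only two coordinates matter, so we argue in the plane. Suppose that $\theta\ne\theta'$ and $M(\theta)=M(\theta')$. Then no bin strictly grows or strictly shrinks, in the sense of inclusion, from $\theta$ to $\theta'$.

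Let $u_i$ be the sign of $\theta'-\theta$ on the walls of direction $i$, with $u_i(\pm\infty)=0$. The $i$-th side of bin $k$ strictly grows if $\Delta_{S_k}u_i>0$, and strictly shrinks if $\Delta_{S_k}u_i<0$. Hence every product $\Delta_{S_k}u_1\,\Delta_{S_k}u_2$ is nonpositive. By (1) these products sum to zero, so they all vanish.

By symmetry we may assume $u_1\not\equiv0$. Let $c$ be the smallest value with $u_1(c)\ne0$. Consider the bins of $\mathcal P$ crossed by a vertical line just to the left of $x_1=c$. Each has $u_1=0$ at its left endpoint. If one of them had $\Delta u_2\ne0$, it would have $\Delta u_1=0$. Its first side would then be fixed, and it would strictly grow or shrink. So $\Delta u_2=0$ for all these bins.

These bins are stacked starting from $-\infty$, so $u_2$ vanishes at all their endpoints. One of them has right endpoint $c$. That bin has exactly one moving endpoint, so it strictly grows or shrinks, a contradiction.

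*Injectivity for a tight partition.* Let $\mathcal Q$ be the floorplan at the root of the tree, and let $C$ be one of its boxes. An axis-parallel line through a bin of $C$ crosses a chain of bins from one end of $C$ to the other. Hence an admissible $\theta$ is admissible for $\mathcal Q$ and places the inner walls of $C$ strictly inside $C(\theta)$. By (1), the bins of $C$ still partition $C(\theta)$. Therefore $M(\theta)$ determines the masses of the boxes $C(\theta)$, and so determines $\theta$ on the walls of $\mathcal Q$. Induction inside each $C(\theta)$ determines the other walls.

*Surjectivity.* The admissible positions form a nonempty open subset of $\mathbb R^{K-1}$. By invariance of domain, the continuous injection $M$ is an open map into $\Sigma$. Its image is also closed, and $\Sigma$ is connected. □

We now pass from densities to samples. Replacing points by small cubes follows the approach of Felsner (2014). We add fractional target masses, which force a spanning tree, and a fixed-point argument, which proves uniqueness.

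**Proposition 5.** *If $\mathcal P$ is tight and the positive integers $L_k$ sum to $N+1$, every generic set of $N$ points has exactly one $L$-balanced position.*

*Proof.* Center a closed cube at each point, so small that the projections of the cubes on each axis are disjoint. A wall then meets at most one cube. Let $\sigma$ give unit mass, spread uniformly, to each cube, and let $\gamma$ be the standard Gaussian measure.

Apply Proposition 4 to $\sigma+\gamma/2$ with target masses $L_k-1/(2K)$. It shows that exactly one admissible position $\theta^*$ solves

$$\sigma(S_k(\theta))=L_k-r_k(\theta)\ \text{ for all }k,\qquad r_k(\theta)=\frac1{2K}+\frac{\gamma(S_k(\theta))}2.\tag{4}$$

Note that $\mathbf r(\theta)$ is a positive probability vector.

We use the following observation twice. Suppose that, at an admissible position, the $K-1$ walls meet $K-1$ distinct cubes. Sliding each wall within its cube changes neither the order of parallel walls nor the side of a wall on which any other cube lies. So the position remains admissible, and the cubes met by no wall remain interior to the same bins. The two parts of every other cube also remain in the same bins.

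*Existence.* Call a cube *split* if it gives positive mass to more than one bin of $\mathcal P(\theta^*)$. By (4), bin $k$ holds at most $L_k-1$ unsplit cubes. Hence at least $K-1$ cubes are split. Each split cube is crossed by a wall, and there are only $K-1$ walls. Walls and split cubes are therefore in bijection, and bin $k$ holds exactly $L_k-1$ unsplit cubes.

Each split cube is crossed by a single wall, so it is shared by exactly two bins. These pairs form a multigraph with $K-1$ edges on the bins. If a proper subset $A$ of the bins were a component, $\sum_{k\in A}\sigma(S_k(\theta^*))$ would be an integer. This contradicts (4), since $0<\sum_{k\in A}r_k<1$. The graph is thus connected, and so it is a tree. Sliding each wall to the center of its cube gives an $L$-balanced position.

*Uniqueness.* Let $\theta$ be $L$-balanced, with tree $T$. By sliding the walls, we can divide the cube of each boundary point between its two bins in any proportion.

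For a probability vector $\mathbf q$, define a position $\theta_{\mathbf q}$ as follows. For an edge $\{j,k\}$ of $T$, let $A$ be the component containing $j$ after the edge is removed. Give bin $k$ the fraction $\sum_{l\in A}q_l$ of the corresponding cube, and give bin $j$ the rest. This prescription is symmetric in $j$ and $k$. As the edge ranges over those incident to $k$, the sets $A$ partition the bins other than $k$. Therefore

$$\sigma(S_k(\theta_{\mathbf q}))=(L_k-1)+(1-q_k)=L_k-q_k.$$

The map $\mathbf q\mapsto\mathbf r(\theta_{\mathbf q})$ is continuous and sends the closed simplex into itself. By Brouwer's theorem it has a fixed point. At that point $\theta_{\mathbf q}$ solves (4), so $\theta_{\mathbf q}=\theta^*$. Hence $\theta$ places each wall at the center of the cube that this wall meets at $\theta^*$. This determines $\theta$. □

The last proposition gives the lower bounds.

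**Proposition 6.** *For a density $\phi$, let $Z(\phi)$ be the set of bin probability vectors of all non-tight box partitions with $K$ bins. For every probability measure $\mu$ on the simplex, there is a positive density $\phi$ with $\mu(Z(\phi))=0$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Let $H$ be the finite-dimensional space of functions

$$h(\mathbf x)=g(\Phi(x_1),\dots,\Phi(x_d)),\qquad\int h\,d\gamma=0,$$

where $g$ is a polynomial of degree less than $K$ in each variable.

The walls of a box partition divide each axis into at most $K$ intervals. A polynomial of degree less than $K$ can have any prescribed integrals over that many consecutive intervals, by interpolation of its antiderivative. Products of such polynomials let us prescribe the integrals over all grid cells. Hence, for every box partition, $h\mapsto(\int_{S_k}h\,d\gamma)_k$ maps $H$ onto the vectors with sum zero.

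Fix a non-tight partition. It has $\omega<K-1$ walls. For admissible $\theta$ and $h\in H$, set

$$\Psi(\theta,h)=\Big(\int_{S_k(\theta)}(1+h)\,d\gamma\Big)_{k}.$$

This is a smooth map into the hyperplane of vectors with sum one, and its derivative in $h$ is surjective. So every nonempty level set $\Psi^{-1}(\mathbf q)$ is a manifold of dimension

$$\omega+\dim H-(K-1)<\dim H.$$

Its projection on $H$ has Lebesgue measure zero.

There are finitely many layouts with $K$ bins. Let $Z_h$ be the union of the images of $\Psi(\cdot,h)$ over the non-tight ones. We have shown that, for each $\mathbf q$, the set $\{h:\mathbf q\in Z_h\}$ is null. The set $\{(\mathbf q,h):\mathbf q\in Z_h\}$ is $\sigma$-compact, hence Borel. By Tonelli's theorem, $\mu(Z_h)=0$ for almost every $h$. Choose such an $h$ with $\sup|h|<1$, and let $\phi$ be the density of $(1+h)\gamma$. □

We can now prove the main results. In part (i) below, the passage from a unique set of boundary points to an exact law is the moment argument used by Campi & Garatti (2008) for one region and by Xu (2026) for Laguerre cells.

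*Proof of Theorem 1.* (i) Proposition 5 gives existence and uniqueness. The position is measurable, because its assignment of points to walls depends only on ranks.

Fix $\phi_0$. For a set $J$ of $K-1$ indices, let $\theta_J$ be the $(1,\dots,1)$-balanced position of $\{\mathbf x_n:n\in J\}$. Let $\lambda$ be the law of its bin probabilities. This law does not depend on $J$, $L$ or $N$.

Let $\mathcal E_J$ be the event that, for every $k$, exactly $L_k-1$ of the other points are interior to $S_k(\theta_J)$. This happens precisely when the $L$-balanced position has boundary set $J$, and that position is then $\theta_J$. So exactly one of the events $\mathcal E_J$ occurs almost surely.

Given the points indexed by $J$, the counts of the other points are multinomial. Summing over the $\binom N{K-1}$ sets $J$ gives, for bounded measurable $f$,

$$\mathbb E f(\mathbf p)=\frac{N!}{(K-1)!\prod_k(L_k-1)!}\int f(\mathbf q)\prod_kq_k^{L_k-1}\,\lambda(d\mathbf q).\tag{5}$$

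Take $f=1$ and let $L$ range over all vectors of positive integers, with $N=\sum_kL_k-1$. Then (5) shows that $\lambda$ has the same mixed moments as the uniform law on the simplex. The simplex is compact, so $\lambda$ is uniform. Substituting this into (5) gives the $\mathrm{Dirichlet}(L)$ density.

(ii) Let $\mu$ be the common law of $\mathbf p$, and take $\phi$ from Proposition 6. Under $\phi$, a non-tight output has probability at most $\mu(Z(\phi))=0$. Since $\phi$ is positive, for Lebesgue-almost every training set the output is tight for almost every seed. The conclusion therefore holds under every density.

(iii) Apply Proposition 6 to the point mass at $\boldsymbol\pi$, so that $\boldsymbol\pi\notin Z(\phi)$. By Proposition 4 and the finiteness of the set of layouts, $Z(\phi)$ is closed in the open simplex. It therefore misses a neighborhood of $\boldsymbol\pi$. □

*Proof of Theorem 3.* (i) We use induction on the steps, regarding the partition with a single box as guillotine. Suppose that a step splits a block $B$ into $B'$ and $B''$. Let $\mathcal P$ be a box partition formed from the blocks after this step. If $B'$ and $B''$ belong to the same bin, the induction hypothesis applies. Otherwise they belong to different bins $S_j$ and $S_k$, and $R=S_j\cup S_k$ is, up to a null set, a union of old blocks.

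If $R$ is a box, merging the two bins gives a box partition formed from old blocks. That partition is guillotine, and hence so is $\mathcal P$.

If $R$ is not a box, Proposition 1 with $n=2$ shows that all the endpoints of $S_j$ and $S_k$ are outer. So $R$ leaves finitely many possibilities for $S_j$. There are finitely many unions of old blocks, and each agrees almost everywhere with at most one finite union of boxes. Thus $P_{\phi_0}(B')=P_{\phi_0}(B\cap S_j)$ lies in a finite set determined by the old blocks. This event has probability zero.

(ii) We use the classical completeness argument for symmetric statistics (Halmos, 1946). Let $\hat\theta$ be the position of QuantPlan and $\theta'$ that of the other rule. By Proposition 4 and Theorem 1(i), they have the same law under every positive density.

Fix a Borel set $A$. Average $P(\theta'\in A\mid TR)$ over the $N!$ orderings of the sample, and subtract $\mathbf 1\{\hat\theta\in A\}$. The result $f$ is bounded and symmetric, and

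$$\int f\prod_{n=1}^N\phi(\mathbf x_n)\,d\mathbf x_1\cdots d\mathbf x_N=0$$

for every positive density $\phi$. Take $\phi$ proportional to $\sum_nt_n\phi_n$, with positive densities $\phi_n$ and $t_n>0$. The coefficient of $t_1\cdots t_N$ gives $\int f\prod_n\phi_n(\mathbf x_n)=0$. By $L^1$ approximation this holds for arbitrary densities $\phi_n$, so $f=0$ almost everywhere.

An average of numbers in $[0,1]$ equals 0 or 1 only if all of them do. Hence $\mathbf 1\{\theta'\in A\}=\mathbf 1\{\hat\theta\in A\}$ almost surely. Letting $A$ range over a countable family that separates points gives $\theta'=\hat\theta$ almost surely. □

## 5. Examples

The calculations in this section are exact and involve no simulation.

### 5.1. The Pinwheel

Take the layout of Figure 1 with $N=4$ and $L=(1,1,1,1,1)$, and name each boundary point after its wall. For the position to be admissible with every point on the face of its wall, the horizontal order must satisfy $\mathsf l<\mathsf r$, $\mathsf l<\mathsf t$ and $\mathsf b<\mathsf r$. Five orders do so:

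| Horizontal order | lbrt | lbtr | ltbr | bltr | blrt |
|---|---|---|---|---|---|
| Rank gap $j$ between $\mathsf l$ and $\mathsf r$ | 2 | 3 | 3 | 2 | 1 |

By symmetry there are five vertical orders with the same gaps. This gives 25 placements for the 24 rank patterns of four points.

Each boundary point links an outer bin either to $S_5$ or to the next outer bin. The links form a tree unless no point touches $S_5$, which happens only when both gaps equal 1. The tree condition thus leaves 24 placements, in agreement with Proposition 5.

Let $\phi_0$ be uniform on the unit square. Given the ranks, the two sides of $S_5$ have independent $\mathrm{Beta}(j,5-j)$ lengths, with first two moments $j/5$ and $j(j+1)/30$. Over the table, $j$ sums to 11 and $j(j+1)$ sums to 38. Therefore

$$\mathbb E\,p_5=\frac{11^2-1}{24\cdot5^2}=\frac15,\qquad\mathbb E\,p_5^2=\frac{38^2-2^2}{24\cdot30^2}=\frac1{15}.$$

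These are the moments of $\mathrm{Beta}(1,4)$, as Theorem 1 requires.

The discarded placement belongs to the rank pattern $(1,2),(2,4),(3,1),(4,3)$, for which QuantPlan takes $S_5$ to be the bounding box. Using the discarded placement instead would give $\mathbb E\,p_5=14/75$. Having the correct counts and a training point on every face is therefore not enough for the Dirichlet law.

### 5.2. Excluded Layouts

A grid with $m_i$ intervals on axis $i$ has $\sum_i(m_i-1)$ walls and $\prod_im_i$ bins. It is not tight once two axes are cut. No way of choosing its cut values is then distribution-free.

In $\mathbb R^3$, consider the boxes

$$\{x_1>0,\ x_2\le0\},\qquad\{x_2>0,\ x_3\le0\},\qquad\{x_3>0,\ x_1\le0\},$$

together with the positive and the nonpositive orthant. Like the pinwheel, this is a cyclic partition with five bins. It has only three walls, so Theorem 1 excludes it.

## 6. Conclusions

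A layout of $K$ axis-parallel boxes supports a distribution-free histogram exactly when it has $K-1$ walls. For each such layout, QuantPlan attains the Dirichlet law of QuantTree from the same number of training points, and it is almost surely the only rule that does so. Sequential schemes reach only the guillotine layouts.

These results concern the null law for all batch sizes. They do not compare the detection power of different layouts, nor do they cover rules that calibrate a single statistic at a single batch size. We also leave open whether the balanced position of an arbitrary floorplan can be found in time polynomial in both $N$ and $K$.
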